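# The adaptive nuclear norm estimator tuned by BIC: a phase transition at weight exponent one half

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive nuclear norm is used to fit low-rank trace regression, and its tuning parameter can be chosen by a Bayesian information criterion (BIC) built on Stein's degrees of freedom. We ask how accurate the selected estimator is. In fixed dimension its rank is asymptotically correct for every weight exponent $\gamma\in(0,1]$, but its accuracy changes abruptly at $\gamma=1/2$. For $\gamma<1/2$ it is efficient. For $\gamma=1/2$, which corresponds to the usual adaptive Lasso weights, it is not even $\sqrt n$-consistent: its error has exact order $n^{-1/2}(\log n)^{1/3}$. For $\gamma>1/2$ it is $\sqrt n$-consistent again, but its asymptotic prediction risk can exceed that of least squares by any factor. We find the limit laws and the sharp conditions under which another multiplier in place of $\log n$ gives $\sqrt n$-consistency or efficiency. Replacing the degrees of freedom by a parameter count restores efficiency for all $\gamma<1$.

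*MSC codes (2020):* 62J07, 62F12, 62H12, 90C25

## 1 Introduction

Adaptive regularization uses an initial estimator to penalize weak components heavily and strong components lightly. The adaptive Lasso [18] does this for sparse vectors, and several versions exist for low-rank matrices [1, 5, 8]. For trace regression, Bach [1] introduced the penalty $\lambda\|W_1BW_2\|_*$, whose weights are the singular values of the least squares estimator raised to the power $-\gamma$. He proved rank consistency when $n^{-(1+\gamma)/2}\ll\lambda\ll n^{-1/2}$.

In practice $\lambda$ is chosen from the data. For vector models, Wang and Leng [14] and Wang et al. [15] proved selection consistency of BIC, and Fan and Tang [7] treated more general criteria. For matrix models, Zhou and Li [17] proposed a BIC based on Stein's degrees of freedom. Candès et al. [4] and Vaiter et al. [13] computed the degrees of freedom of nuclear norm estimators. Josse and Sardy [8] and Bernardi et al. [2] accounted for data-dependent weights, in matrix denoising and in adaptive (group) Lasso models respectively. Shang, Kong and Ma [10] proposed a BIC for Bach's estimator, whose degrees of freedom are obtained by differentiating the fit with the weights held fixed. Their consistency theorem compares each wrong-rank $\lambda$ with a reference sequence in Bach's range. It does not locate the selected $\lambda$, and the limit laws in [1] and in Choudhury et al. [6] concern deterministic tuning sequences.

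In this paper we ask which of the many solutions of correct rank BIC selects. For the Lasso the degrees of freedom are constant while the active set is constant [19], so BIC takes the least shrunken fit with the selected support. Here they fall continuously from about $r(p_1+p_2-r)$ to about $r^2$ while the rank stays equal to the true rank $r$. The fall occurs at $\lambda\asymp n^{-\gamma}$. Passing it lowers $n\,\mathrm{BIC}$ by order $\log n$, and the extra shrinkage raises it by order $n^{1-2\gamma}$. This produces the following regimes.

| exponent | order of the selected $\lambda$ | selected estimator |
|---|---|---|
| $0<\gamma<1/4$ | $n^{-1/2-\gamma}$ | efficient |
| $1/4\le\gamma<1/2$ | $n^{\gamma-1}\log n$ | efficient |
| $\gamma=1/2$ | $n^{-1/2}(\log n)^{1/3}$ | not $\sqrt n$-consistent |
| $1/2<\gamma\le1$ | $(n^{-1-\gamma}\log n)^{1/3}$ | keeps the initial singular subspaces to first order |

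The failure at $\gamma=1/2$ occurs at every fixed nonzero rank-deficient coefficient, unlike the known nonuniformity of the adaptive Lasso [9]. It also occurs when the weights come from an independent sample, where the degrees of freedom estimator is exactly unbiased. To our knowledge this transition and the limit laws of the tuned estimator are new.

Section 2 gives the model and two basic results. Section 3 states and proves the main theorems. Section 4 compares risks and works out three examples, and Section 5 concludes.

*Notations:* We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The manifold of $p_1\times p_2$ matrices of rank $k$ is $\mathcal M_k$. For a subspace $\mathcal S$ of matrices, $M_{\mathcal S}$ is the orthogonal projection of $M$ on $\mathcal S$. For an operator $\Sigma$ on matrices, $\Sigma_{\mathcal{SS}'}$ is its block from $\mathcal S'$ to $\mathcal S$, and $\|M\|_\Sigma^2=\langle M,\Sigma M\rangle$. Operators on a subspace are extended by zero. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ if also $b=O(a)$, and $a\sim b$ if $a/b\to1$. The symbol $\asymp_P$ means $\asymp$ in probability.

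## 2 Preliminaries

This section defines the estimator and collects the deterministic facts used later.

### 2.1 Model Analysis

We observe
$$y_i=\langle X_i,B^*\rangle+\epsilon_i,\qquad i=1,\dots,n,$$
with $X_i,B^*\in\mathbb R^{p_1\times p_2}$. Assume that the operator $\Sigma_nM=n^{-1}\sum_i\langle X_i,M\rangle X_i$ is invertible, and put $\|\cdot\|_n=\|\cdot\|_{\Sigma_n}$. Let $Y$ be the least squares estimator and $\hat\sigma^2$ its mean squared residual. The mean squared residual of any $B$ is then $\hat\sigma^2+\|Y-B\|_n^2$.

Let $\tilde B=\tilde U\operatorname{Diag}(\tilde s)\tilde V^\top$ be a full singular value decomposition of an initial estimator of full rank. The choice in [1, 10] is $\tilde B=Y$. Complete $\tilde s$ with entries $n^{-1/2}$ to length $p_1$ or $p_2$, and set
$$W_1=\tilde U\operatorname{Diag}(\tilde s)^{-\gamma}\tilde U^\top,\qquad W_2=\tilde V\operatorname{Diag}(\tilde s)^{-\gamma}\tilde V^\top,\qquad 0<\gamma\le1 .$$
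The adaptive nuclear norm estimator is
$$\hat B=\hat B(\lambda)=\arg\min_B\Big\{\tfrac12\|Y-B\|_n^2+\lambda J(B)\Big\},\qquad J(B)=\|W_1BW_2\|_* . \tag{1}$$
If $B$ is diagonal in the bases $\tilde U,\tilde V$, then $J(B)=\sum_i|B_{ii}|/\tilde s_i^{2\gamma}$. Thus $\gamma=1/2$ gives the usual reciprocal weights.

### 2.2 Basic Results

Put
$$E=\Sigma_n(Y-\hat B),\qquad C=W_1\hat BW_2,\qquad D(\lambda)=n\|Y-\hat B(\lambda)\|_n^2,$$
and, for $\lambda>0$, $\Lambda=\lambda^{-1}W_1^{-1}EW_2^{-1}$. Let $C=U_kbV_k^\top$ be a singular value decomposition with $b=\operatorname{Diag}(b_1,\dots,b_k)\succ0$. By the form of the subdifferential of the nuclear norm [16], optimality in (1) means
$$\Lambda=U_kV_k^\top+N,\qquad U_k^\top N=0,\quad NV_k=0,\quad\|N\|_2\le1. \tag{2}$$
The solution is called *nondegenerate* if $\|N\|_2<1$.

**Proposition 2.1.** *For fixed weights, $\hat B$ is continuous in $\lambda$ and Lipschitz in $Y$, and $D$ is nondecreasing. If $\bar G\in\partial J(\bar B)$, then*
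$$\|\hat B-\bar B\|_n\le\|Y-\bar B\|_n+\lambda\|\Sigma_n^{-1}\bar G\|_n .$$

*Proof.* The map $Y\mapsto\hat B$ is the proximal map of $\lambda J$ for the norm $\|\cdot\|_n$, so the first claims are standard. This map is nonexpansive and sends $\bar B+\lambda\Sigma_n^{-1}\bar G$ to $\bar B$, which gives the inequality. ∎

With $E$ held fixed, the function $f(B)=\lambda J(B)-\langle E,B\rangle$ is nonnegative, vanishes at $\hat B$, and is smooth on $\mathcal M_k$. Its Hessian at $\hat B$ is therefore a well-defined positive semidefinite quadratic form $Q$ on the tangent space of $\mathcal M_k$.

**Proposition 2.2.** *Let $\Delta$ be tangent to $\mathcal M_k$ at $\hat B$, and let $M=W_1\Delta W_2$.*

*(i) Write $M$ and $N$ in blocks, in orthonormal bases that extend $U_k$ and $V_k$. Then*
$$\frac{Q(\Delta)}\lambda=\sum_{i<j}\frac{(M_{11}-M_{11}^\top)_{ij}^2}{b_i+b_j}+\|M_{21}b^{-1/2}\|^2+\|b^{-1/2}M_{12}\|^2-2\langle N_{22},M_{21}b^{-1}M_{12}\rangle .$$

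*(ii) Let $L_1=U_kb^{1/2}$ and $L_2=V_kb^{1/2}$. If $M=\dot L_1L_2^\top+L_1\dot L_2^\top$, then $Q(\Delta)\le2\lambda(\|\dot L_1\|^2+\|\dot L_2\|^2)$.*

*Proof.* (i) Put $b_\eta=b+\eta M_{11}$, $P_1=\eta M_{21}b_\eta^{-1}$ and $P_2=\eta b_\eta^{-1}M_{12}$. The curve $C_\eta=\binom{I}{P_1}b_\eta\,(I\;\;P_2)$ lies in $\mathcal M_k$ and has velocity $M$. Its nonzero singular values are those of $(I+P_1^\top P_1)^{1/2}b_\eta(I+P_2P_2^\top)^{1/2}$. The gradient of the nuclear norm at $b$ is $I$, so
$$\|C_\eta\|_*=\|b_\eta\|_*+\tfrac12\eta^2\big(\|M_{21}b^{-1/2}\|^2+\|b^{-1/2}M_{12}\|^2\big)+O(\eta^3). \tag{3}$$
Also, $\|b_\eta\|_*$ is the maximum of $\langle e^{\eta\Theta},b_\eta\rangle$ over skew-symmetric $\Theta$, and the maximizer can be taken bounded because the polar factor is smooth. The second-order coefficient is
$$\sum_{i<j}\big\{\Theta_{ij}(M_{11}-M_{11}^\top)_{ij}-\tfrac12\Theta_{ij}^2(b_i+b_j)\big\}.$$
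Maximizing it and subtracting $\langle\Lambda,C_\eta\rangle$ gives (i).

(ii) Let $L_{j,\eta}=L_j+\eta\dot L_j$. By the factorization bound for the nuclear norm [11], along the curve $W_1BW_2=L_{1,\eta}L_{2,\eta}^\top$ we have
$$0\le f/\lambda\le\tfrac12\|L_{1,\eta}\|^2+\tfrac12\|L_{2,\eta}\|^2-\langle\Lambda,L_{1,\eta}L_{2,\eta}^\top\rangle .$$
The right side is a nonnegative quadratic in $\eta$ that vanishes at $0$. Its leading coefficient is at most $\|\dot L_1\|^2+\|\dot L_2\|^2$. ∎

## 3 Bayesian Information Criterion

We first compute the degrees of freedom, then define the criterion and study its minimizer.

### 3.1 Degrees of Freedom

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $Q$ relative to $\|\cdot\|_n^2$ on the tangent space. For every $\lambda\ge0$ define
$$\widehat{\mathrm{df}}_\lambda=\sum_j\frac1{1+\mu_j}. \tag{4}$$
The next result is essentially a special case of Vaiter et al. [13]. We include a short proof.

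**Proposition 3.1.** *Let $\lambda>0$ and hold the weights fixed. At a nondegenerate solution, $\widehat{\mathrm{df}}_\lambda=\sum_i\partial\hat y_i/\partial y_i$, where $\hat y_i=\langle X_i,\hat B\rangle$. If the errors are independent $\mathrm N(0,\sigma^2)$ and $\tilde B$ is independent of them, then $\widehat{\mathrm{df}}_\lambda$ is unbiased for $\mathrm{df}_\lambda=\sigma^{-2}\sum_i\operatorname{cov}(y_i,\hat y_i)$.*

*Proof.* A small change of $Y$ cannot lower the rank of $C$. It cannot raise the rank either, because the $(k+1)$th singular value of $\Lambda$ stays below one. So the solution stays in $\mathcal M_k$.

The objective in (1) equals $\frac12\|B-\hat B\|_n^2+f(B)$ plus a constant. With $\mathcal S$ the tangent space, the implicit function theorem gives $d\hat B=((\Sigma_n)_{\mathcal{SS}}+Q)^{-1}(\Sigma_n\,dY)_{\mathcal S}$. The trace of this map equals both (4) and $\sum_i\partial\hat y_i/\partial y_i$.

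Soft thresholding the singular values of $C+\Lambda$ at level one recovers $C$. Hence $Y$ is a Lipschitz function of $C+\Lambda$. At a degenerate solution $C+\Lambda$ has a singular value equal to one, so such $Y$ form a null set. Stein's lemma [12], applied conditionally on $\tilde B$, finishes the proof. ∎

**Remark 3.1.** This fixed-weight divergence is the quantity that [10, Theorem 3.1] sets out to compute. We do not use the closed form printed there. That expression equals $p_1p_2$ for large $\lambda$, where $\hat B=0$ locally and the divergence is zero.

### 3.2 The Selected Estimator

For a deterministic multiplier $a_n\ge0$, let $\lambda^*$ minimize
$$\mathrm{IC}_\lambda=\log\Big(\frac1n\sum_{i=1}^n\big(y_i-\langle X_i,\hat B(\lambda)\rangle\big)^2\Big)+\widehat{\mathrm{df}}_\lambda\,\frac{a_n}n \tag{5}$$
over all $\lambda\ge0$, with ties broken by a fixed measurable rule. BIC is the case $a_n=\log n$.

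Write $B^*=USV^\top$, where $S\succ0$ is diagonal of size $r$, and let $U_\perp,V_\perp$ be orthonormal complements of $U,V$. In these bases we use three subspaces:

- $\mathcal A$ consists of the matrices supported on the upper left $r\times r$ block.
- $\mathcal R$ consists of those supported on the two off-diagonal blocks. These directions rotate the singular subspaces.
- $\mathcal N$ consists of those supported on the lower right block.

The tangent space of $\mathcal M_r$ at $B^*$ is $\mathcal T=\mathcal A\oplus\mathcal R$. Put $d=\dim\mathcal T=r(p_1+p_2-r)$, $m=d-r^2$ and $q=p_1p_2-d$. The following conditions are assumed from now on.

- (C1) $p_1$, $p_2$ and $B^*$ are fixed, and $0<r<\min\{p_1,p_2\}$.
- (C2) The $X_i$ are nonrandom and $\Sigma_n\to\Sigma\succ0$.
- (C3) The errors are independent $\mathrm N(0,\sigma^2)$ with $\sigma>0$.
- (C4) $(Z_n,\tilde Z_n)=\sqrt n(Y-B^*,\tilde B-B^*)$ converges in distribution to $(Z,\tilde Z)$, and $\tilde Z_{22}=U_\perp^\top\tilde ZV_\perp$ has full rank almost surely.

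**Remark 3.2.** The law of $Z$ is $\mathrm N(0,\sigma^2\Sigma^{-1})$. Condition (C4) holds for $\tilde B=Y$ and for an independent copy of $Y$. The random designs of [10] are covered by conditioning on the $X_i$.

We now define the limits. Let $\Omega_1=(\tilde Z_{22}\tilde Z_{22}^\top)^{-\gamma}$ and $\Omega_2=(\tilde Z_{22}^\top\tilde Z_{22})^{-\gamma}$, where zero eigenvalues are first replaced by one. Define a symmetric operator $H$ by
$$\langle M,HM\rangle=\|\Omega_1^{1/2}U_\perp^\top MVS^{-1/2}\|^2+\|S^{-1/2}U^\top MV_\perp\Omega_2^{1/2}\|^2 .$$
It is positive definite on $\mathcal R$ and vanishes on $\mathcal A\oplus\mathcal N$. Let $K_\tau=(\Sigma_{\mathcal{TT}}+\tau H)^{-1}$ on $\mathcal T$ for $0\le\tau<\infty$, and let $K_\infty=\Sigma_{\mathcal{AA}}^{-1}$. Put
$$\xi_\tau=\tilde Z_{\mathcal T}+K_\tau\Sigma(Z-\tilde Z_{\mathcal T}),\qquad 0\le\tau\le\infty .$$

The two endpoints have simple meanings. The matrix $\xi_0=K_0\Sigma Z$ is the $\Sigma$-orthogonal projection of $Z$ on $\mathcal T$. It has law $\mathrm N(0,\sigma^2K_0)$ and is the limiting error of least squares with known rank. We call an estimator *efficient* if $\sqrt n(\hat B-B^*)-K_0\Sigma Z_n\to0$ in probability. The matrix $\xi_\infty$ is the limiting error when the leading singular subspaces of $\tilde B$ are kept and only the $r\times r$ core is refitted.

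Finally, let $G=US^{-2\gamma}V^\top$ and $\beta_\tau=\langle G,K_\tau G\rangle>0$. Let $h_1,\dots,h_m$ be the positive eigenvalues of $K_0H$, and set
$$c_0=\sum_jh_j,\qquad c_\infty=\sum_jh_j^{-1},\qquad\theta_0=\frac{\sigma^2c_0}{2\beta_0},\qquad\theta_\infty=\Big(\frac{\sigma^2c_\infty}{2\beta_\infty}\Big)^{1/3}.$$
These random variables are positive and finite almost surely.

**Theorem 3.1.** *Let $a_n=\log n$. With probability tending to one, the minimum in (5) is attained and $\hat B(\lambda^*)$ has rank $r$. Moreover:*

*(i) If $\gamma<1/2$, then $\hat B(\lambda^*)$ is efficient.*

*(ii) If $\gamma=1/2$, then*
$$\frac{\sqrt n}{(\log n)^{1/3}}\big(\hat B(\lambda^*)-B^*\big)\xrightarrow{d}-\theta_\infty\,\Sigma_{\mathcal{AA}}^{-1}G,$$
*and the limit is nonzero almost surely.*

*(iii) If $\gamma>1/2$, then $\sqrt n(\hat B(\lambda^*)-B^*)\xrightarrow{d}\xi_\infty$.*

*(iv) If $\gamma<1/4$, then $\lambda^*\asymp_Pn^{-1/2-\gamma}$. Otherwise*
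$$\frac{n^{1-\gamma}}{\log n}\,\lambda^*\xrightarrow{d}\theta_0\quad(\tfrac14\le\gamma<\tfrac12),\qquad\Big(\frac{n^{1+\gamma}}{\log n}\Big)^{1/3}\lambda^*\xrightarrow{d}\theta_\infty\quad(\tfrac12\le\gamma\le1).$$

In particular, the selected value lies outside Bach's range when $\gamma<1/3$ or $\gamma=1/2$. The next theorem shows that changing the multiplier cannot remove the inefficiency for $\gamma\ge1/2$.

**Theorem 3.2.** *(i) Let $a_n\to\infty$ and $a_n=o(\sqrt n)$. Then $\hat B(\lambda^*)$ is rank consistent. It is $\sqrt n$-consistent if and only if $a_n=O(n^{|\gamma-1/2|})$.*

*(ii) Let $a_n\ge0$ be arbitrary. If $\gamma>1/2$, assume $P(\xi_\infty\ne\xi_0)>0$. Then (5) yields an efficient estimator if and only if $a_n\to\infty$ and $a_n=o(n^{1/2-\gamma})$.*

A remedy is to use a penalty that depends only on the rank, as in classical rank selection (see, e.g., [3]).

**Theorem 3.3.** *Let $\gamma<1$. In BIC, replace $\widehat{\mathrm{df}}_\lambda$ by $k(p_1+p_2-k)$, where $k=\operatorname{rank}\hat B(\lambda)$. Then the selected estimator is rank consistent and efficient.*

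Example 4.3 shows that the restriction $\gamma<1$ is necessary.

### 3.3 The Solution Path

We first make the problem deterministic. The path and the criteria are functions of $(\Sigma_n,\hat\sigma^2,Y,\tilde B)$. By Skorokhod's representation we may assume that $(\hat\sigma^2,Z_n,\tilde Z_n)\to(\sigma^2,Z,\tilde Z)$ almost surely. Fix an outcome with $Z_{\mathcal N}\neq0$ and $\tilde Z_{22}$ of full rank. Constants below may depend on this outcome.

It suffices to prove each claim along a further subsequence of any given subsequence. We may therefore assume that $\tilde U$ and $\tilde V$ converge, necessarily to singular bases of $B^*$.

Let $\bar B$ be the rank $r$ truncation of $\tilde B$. Since $\|\tilde B-\bar B\|\le\|\tilde B-B^*\|$, the sequences $\sqrt n(\bar B-B^*)$ and $\sqrt n(\tilde B-\bar B)$ are bounded. Their limit points lie in $\mathcal T$ and $\mathcal N$ respectively, and their sum tends to $\tilde Z$. Hence they tend to $\tilde Z_{\mathcal T}$ and $\tilde Z_{\mathcal N}$, and
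$$\zeta_n=\sqrt n(Y-\bar B)\to\zeta=Z-\tilde Z_{\mathcal T}.$$

From now on we write matrices at stage $n$ in the bases $\tilde U,\tilde V$, and limits in the limiting bases. The letters $\mathcal A,\mathcal R,\mathcal N$ denote the corresponding coordinate blocks. Put
$$\omega=n^{\gamma/2},\qquad t=\lambda n^\gamma=\lambda\omega^2,\qquad\delta=\lambda\sqrt n .$$
Then $\bar B=\operatorname{Diag}(S_n,0)$ and $W_j=\operatorname{Diag}(S_n^{-\gamma},\omega\Omega_{jn}^{1/2})$, where $S_n\to S$ and $\Omega_{jn}\to\Omega_j$. Since $\operatorname{Diag}(S_n^{-2\gamma},0)\in\partial J(\bar B)$, Proposition 2.1 gives
$$\|\hat B-\bar B\|+\|E\|\lesssim n^{-1/2}+\lambda,\qquad D\lesssim1+\delta^2, \tag{6}$$
uniformly in $\lambda\ge0$.

Let $D_{0,n}$ and $D_{\infty,n}$ be the squared $\|\cdot\|_n$-distances from $\zeta_n$ to $\mathcal T$ and to $\mathcal A$. They converge to
$$D_0=\|Z-\xi_0\|_\Sigma^2>0,\qquad D_\infty=\|Z-\xi_\infty\|_\Sigma^2=D_0+\|\xi_\infty-\xi_0\|_\Sigma^2 .$$
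For any sequence of tuning parameters,
$$\operatorname{rank}\hat B=r\ \text{ and }\ \limsup D\le D_0\quad\Longrightarrow\quad\sqrt n(\hat B-B^*)\to\xi_0. \tag{7}$$
Indeed, the scaled error is then bounded, and each limit point $\xi$ lies in $\mathcal T$ and satisfies $\|Z-\xi\|_\Sigma^2\le D_0$.

Call a sequence $\lambda=\lambda_n$ *regular* if $\lambda\to0$ and $\sqrt n\,t\to\infty$, and if in addition $t\to\infty$ when $\gamma=1$. The sequence may depend on the outcome.

**Lemma 3.1.** *Along a regular sequence, $\hat B$ has rank $r$ for large $n$, and the following hold.*

*(a) If $t\to\tau\in[0,\infty]$, then $\sqrt n(\hat B-B^*)=\xi_\tau-\delta K_\tau G+o(1+\delta)$.*

*(b) $\widehat{\mathrm{df}}_\lambda=r^2+\sum_{j=1}^m\{1+t(h_j+o(1))\}^{-1}+O(\lambda)$.*

*(c) We have $D\gtrsim\delta^2$, and*
$$D=\begin{cases}D_{0,n}+\beta_0\delta^2+o(\delta^2+t)&\text{if }t\to0,\\ D_{\infty,n}+\beta_\infty\delta^2+o(\delta^2)+O(1/t)&\text{if }t\to\infty.\end{cases}$$

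*Proof.* **Step 1: the rank.** By (6), $\|E\|=o(t)$, so $\Lambda_{\mathcal N}\to0$. Also $\|\Lambda_{\mathcal R}\|\lesssim1/(\omega\delta)+1/\omega$. This tends to zero if $\omega\delta\to\infty$, which always holds when $\gamma=1$.

Otherwise we may assume that $\gamma<1$ and $\omega\delta$ is bounded. Then (6) gives $C_{\mathcal R}\to0$ and $C_{11}\to S^{1-2\gamma}$. By (2),
$$\|C_{11}\|_*+\|C_{22}\|_*\le\|C\|_*=\langle\Lambda,C\rangle\le\langle\Lambda_{11},C_{11}\rangle+\|C_{22}\|_*+o(1).$$
So the diagonal entries of $\Lambda_{11}$ tend to one. The rows and columns of $\Lambda$ have norm at most one, and again $\Lambda_{\mathcal R}\to0$.

Thus the $(r+1)$th singular value of $\Lambda$ tends to zero, and $\operatorname{rank}C\le r$. Equality holds because $C_{11}$ is invertible.

Next, $C=\Lambda(C^\top C)^{1/2}=(CC^\top)^{1/2}\Lambda$. Hence all blocks of $C$ other than $C_{11}$ are $o(\|C\|)$, and so they tend to zero. Writing $x=(\hat B-\bar B)_{\mathcal A}$ and $z=\hat B_{\mathcal R}$, we obtain
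$$x\to0,\qquad\omega z\to0. \tag{8}$$

**Step 2: local coordinates.** A chart of $\mathcal M_r$ is
$$\Phi(x,z)=\bar B+x+z+\nu(x,z),$$
where $\nu\in\mathcal N$ has lower right block $z_{21}(S_n+x_{11})^{-1}z_{12}$. In this chart $J(\Phi(x,z))=\psi_n(x,\omega z)$, with
$$\psi_n(x,v)=\big\|\operatorname{Diag}(S_n^{-\gamma},\Omega_{1n}^{1/2})\,\Phi(x,v)\operatorname{Diag}(S_n^{-\gamma},\Omega_{2n}^{1/2})\big\|_* .$$
This function is jointly smooth in $(x,v)$ and the convergent parameters $S_n,\Omega_{1n},\Omega_{2n}$. So its derivatives of order at most three are uniformly bounded near the origin. It is even in $v$, so $\nabla_v\psi_n(x,0)=0$. By (3), $\nabla_x\psi_n(0,0)\to G$ and $\nabla_v^2\psi_n(0,0)\to H$.

The solution is a critical point of
$$f\circ\Phi=\lambda\psi_n(x,\omega z)-\langle E,\Phi(x,z)\rangle .$$
The gradients of $\langle E,\nu\rangle$ in $x$ and $z$ are $O(\|E\|\|z\|^2)=o(\lambda)$ and $O(\|E\|\|z\|)=o(t\|z\|)$. Using (8), we obtain
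$$E_{\mathcal A}=\lambda(G+o(1)),\qquad E_{\mathcal R}=tH_nz, \tag{9}$$
for some operators $H_n\to H$ on $\mathcal R$.

**Step 3: proof of (a).** Let $\Delta=\sqrt n(x+z)$ and
$$e=\sqrt n(Y-\hat B)=\zeta_n-\Delta-\sqrt n\,\nu .$$
By (6), $\Delta=O(1+\delta)$ and $\sqrt n\,\nu=o(1+\delta)$. Since $\Sigma_ne=\sqrt nE$, equation (9) becomes
$$\big((\Sigma_n)_{\mathcal{TT}}+tH_n\big)\Delta=(\Sigma\zeta)_{\mathcal T}-\delta G+o(1+\delta).$$
The inverse of the operator on the left tends to $K_\tau$, by block inversion when $\tau=\infty$. Adding $\sqrt n(\bar B-B^*)\to\tilde Z_{\mathcal T}$ proves (a).

**Step 4: proof of (b).** Consider a direction $(\dot x,\dot z)$ in the chart. By evenness and (8), the mixed derivative $\nabla_x\nabla_v\psi_n$ at the solution is $o(1)$. Its contribution to $Q$ is
$$o(\lambda\omega)\|\dot x\|\|\dot z\|=o(\lambda\|\dot x\|^2+t\|\dot z\|^2).$$
The contribution of $\langle E,\nu\rangle$ is $O(\|E\|)(\|\dot z\|+\|z\|\|\dot x\|)^2$, which obeys the same bound. Thus, uniformly in the direction,
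$$Q=t\langle\dot z,H\dot z\rangle+o(t)\|\dot z\|^2+O(\lambda)\|\dot x\|^2 .$$
In the chart, $Q/t\to H$ and the form $\|\cdot\|_n^2$ tends to $\Sigma_{\mathcal{TT}}$. So the $m$ largest eigenvalues are $t(h_j+o(1))$. The min–max principle on $\{\dot z=0\}$ shows that the other $r^2$ are $O(\lambda)$. This proves (b).

**Step 5: proof of (c).** For $\mathcal S=\mathcal A$ or $\mathcal T$, Pythagoras' theorem for $\|\cdot\|_n$ gives
$$D=n\big\langle E_{\mathcal S},(\Sigma_n)_{\mathcal{SS}}^{-1}E_{\mathcal S}\big\rangle+\min_{M\in\mathcal S}\|e-M\|_n^2 .$$
Take $\mathcal S=\mathcal A$. By (9) the first term is $(\beta_\infty+o(1))\delta^2$, so $D\gtrsim\delta^2$. If $t\to\infty$, then (6) and (9) give $\sqrt n(\|z\|+\|\nu\|)\lesssim(1+\delta)/t$. The second term is then $D_{\infty,n}+O((1+\delta^2)/t)$, as required.

If $t\to0$, take $\mathcal S=\mathcal T$. Now $\sqrt nE_{\mathcal T}=\delta(G+o(1))+O(t)$, so the first term is $\beta_0\delta^2+o(\delta^2+t)$. Since $\sqrt n\|\nu\|\lesssim n^{-1/2}(1+\delta^2)$, the second term is
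$$D_{0,n}+O\big(n^{-1/2}(1+\delta^2)+\lambda^2\delta^2\big).$$
The error is $o(\delta^2+t)$ because $\sqrt n\,t\to\infty$. ∎

The next lemma covers small tuning parameters, where the rank may be too large.

**Lemma 3.2.** *(a) If $t=O(1)$, then for some constant $c$ and all large $n$,*
$$\widehat{\mathrm{df}}_\lambda\ge\frac{r^2}{1+c\lambda}+\frac m{1+ct}.$$

*(b) If $\gamma<1/2$, $t=O(n^{-1/2})$ and $\operatorname{rank}\hat B>r$, then $\widehat{\mathrm{df}}_\lambda\ge d+1-o(1)$.*

*Proof.* Both claims are immediate when $\lambda=0$, since then $Q=0$. Let $\lambda>0$.

(a) By (6), $\hat B\to\operatorname{Diag}(S,0)$, and the first $r$ rows and columns of $C$ are bounded. For a coordinate vector $e_i$,
$$\|L_1^\top e_i\|^2=e_i^\top(CC^\top)^{1/2}e_i\le\|C^\top e_i\| .$$
So the first $r$ rows of $L_1$ are bounded, and likewise those of $L_2$.

Consider the tangent vectors $\Delta=A_1\hat B+\hat BA_2^\top$, where the square matrix $A_1$ is supported on its first $r$ columns and $A_2$ on its lower left block. The map $(A_1,A_2)\mapsto\Delta$ converges to an isomorphism onto $\mathcal T$. Hence its range $\mathcal V_n$ has dimension $d$ and converges to $\mathcal T$, and $\|A_1\|+\|A_2\|\lesssim\|\Delta\|$.

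Apply Proposition 2.2(ii) with $\dot L_j=W_jA_jW_j^{-1}L_j$. Only the first $r$ rows of $L_j$ enter, so $\|\dot L_j\|\lesssim\omega\|\Delta\|$. Thus $Q(\Delta)\lesssim t\|\Delta\|^2$ on $\mathcal V_n$. If $A_2=0$ and $A_1$ is supported on its upper left block, the factor $\omega$ is absent and $Q(\Delta)\lesssim\lambda\|\Delta\|^2$. The min–max principle gives $\mu_d\lesssim t$ and $\mu_{r^2}\lesssim\lambda$.

(b) Now $\hat B-\bar B=O(n^{-1/2})$. Since $\gamma<1/2$, this gives $C\to\operatorname{Diag}(S^{1-2\gamma},0)$ and $C_{\mathcal R}=o(1/\omega)$. Let $u=(u_1,u_2)$ and $v=(v_1,v_2)$ be unit singular vectors of $C$ for its $(r+1)$th largest singular value $b_{r+1}$. Then $0<b_{r+1}\to0$ and
$$C_{11}v_1+C_{12}v_2=b_{r+1}u_1,\qquad C_{11}^\top u_1+C_{21}^\top u_2=b_{r+1}v_1 .$$
It follows that $\|u_1\|+\|v_1\|=o(1/\omega)$.

The tangent vector $\Delta_0=W_1^{-1}uv^\top W_2^{-1}$ therefore satisfies $\|(\Delta_0)_{\mathcal T}\|=o(\|\Delta_0\|)$. So it is asymptotically orthogonal to $\mathcal V_n$. By Proposition 2.2(i), it lies in the kernel of $Q$. The bound $Q\lesssim t\|\cdot\|^2$ thus extends to $\mathcal V_n\oplus\mathbb R\Delta_0$, and $\mu_{d+1}\to0$. ∎

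We can now locate the minimizer. Up to a term free of $\lambda$, $n\,\mathrm{IC}_\lambda$ equals
$$F(\lambda)=\ell_n(D(\lambda))+a_n\widehat{\mathrm{df}}_\lambda,\qquad\ell_n(u)=n\log\Big(1+\frac u{n\hat\sigma^2}\Big).$$
If $u,u'\geq0$ are $o(n)$, then $\ell_n(u)-\ell_n(u')=(\sigma^{-2}+o(1))(u-u')$.

**Lemma 3.3.** *Let $a_n\to\infty$, $a_n=o(\sqrt n)$ and $\kappa_n=a_nn^{2\gamma-1}$. For large $n$, $F$ attains its minimum and every minimizer gives rank $r$. The value $t^*=n^\gamma\lambda^*$ behaves as follows.*

*(a) If $\kappa_n\to\infty$, then $t^*\sim\theta_\infty\kappa_n^{1/3}$.*

*(b) If $\kappa_n\asymp1$, then $t^*\asymp1$.*

*(c) If $\kappa_n\to0$ and $\sqrt n\,\kappa_n\to\infty$, then $t^*\sim\theta_0\kappa_n$.*

*(d) If $\kappa_n=O(n^{-1/2})$, then $t^*\asymp n^{-1/2}$ and $\sqrt n(\hat B(\lambda^*)-B^*)\to\xi_0$.*

*Proof.* After passing to a subsequence, one of the four cases holds. In (b)–(d), necessarily $\gamma<1/2$. We shall use the identity $\delta^2=a_nt^2/\kappa_n$.

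In each case we choose a comparison sequence $\lambda'$ with $F(\lambda')=O(a_n)$, and we study an arbitrary sequence with
$$F(\lambda)\le F(\lambda'). \tag{10}$$
Such a sequence has $D=O(a_n)$. Lemma 3.1(c) gives $D(n^{-1/4})\gtrsim\sqrt n$, so monotonicity of $D$ yields $\lambda\le n^{-1/4}$ for large $n$. On this interval the rank is at least $r$, by (6).

**Case (a).** For any sequence with $\lambda\to0$ and $t\to\infty$, Lemma 3.1 gives
$$F(\lambda)=\ell_n(D_{\infty,n})+a_nr^2+(1+o(1))g(\lambda),\qquad g(\lambda)=\frac{\beta_\infty n\lambda^2}{\sigma^2}+\frac{c_\infty a_n}{\lambda n^\gamma}. \tag{11}$$
The error $O(a_n\lambda)$ from Lemma 3.1(b) has been absorbed, because
$$g(\lambda)\gtrsim(n\lambda^2)^{2/3}(a_n/t)^{1/3}=a_n\lambda\,(n^{2-\gamma}/a_n^2)^{1/3}\gg a_n\lambda .$$
Let $\lambda'=\theta_\infty\kappa_n^{1/3}n^{-\gamma}$, the minimizer of $g$. Then $F(\lambda')=a_n(r^2+o(1))$. By Lemma 3.2(a), (10) forces $t\to\infty$. So the sequence is regular, its rank is $r$, and (11) applies. Since $g(u\lambda')/g(\lambda')=(u^2+2/u)/3$, we get $\lambda/\lambda'\to1$.

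**Case (b).** Take $\lambda'=\eta n^{-\gamma}$ with $\eta>0$ fixed. By (6) and Lemma 3.1(b),
$$\limsup F(\lambda')/a_n\le r^2+\sum_j(1+\eta h_j)^{-1}+c\eta^2,$$
with $c$ independent of $\eta$. This is less than $d$ for small $\eta$. By Lemma 3.2(a), (10) forces $t\gtrsim1$. The sequence is thus regular and has rank $r$. Finally, $\delta^2\lesssim D\lesssim a_n$ gives $t\lesssim1$.

**Cases (c) and (d).** Put $F_0=\ell_n(D_{0,n})+a_nd$. For a regular sequence with $t\to0$, Lemma 3.1 gives
$$F(\lambda)-F_0=a_nc_0\Big\{(1+o(1))\frac{t^2}{2\theta_0\kappa_n}-(1+o(1))\,t\Big\}. \tag{12}$$
Take $\lambda'=\theta_0\kappa_nn^{-\gamma}$ in (c) and $\lambda'=n^{-(1+\gamma)/2}$ in (d). Both sequences are regular, and $F(\lambda')=a_n(d+o(1))$.

Along subsequences, a sequence satisfying (10) is either regular or has $t=O(n^{-1/2})$. If it is regular, its rank is $r$. The bound $\delta^2\lesssim a_n$ then gives $t^2\lesssim\kappa_n\to0$, so (12) applies.

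Suppose instead that $t=O(n^{-1/2})$. Lemma 3.2(b) forces rank $r$. Then $\hat B$ lies in the chart $\Phi$ with $\sqrt n\,\nu=O(n^{-1/2})$. Together with Lemma 3.2(a), this gives
$$D\ge D_{0,n}-O(n^{-1/2}),\qquad\widehat{\mathrm{df}}_\lambda\ge d-O(n^{-1/2}). \tag{13}$$
Hence $F(\lambda)-F_0\ge-O(a_nn^{-1/2})$.

In (c), $F(\lambda')-F_0\sim-a_nc_0\theta_0\kappa_n/2$. This excludes $t=O(n^{-1/2})$, and (12) then gives $t\sim\theta_0\kappa_n$.

**Attainment.** In all four cases, the set of $\lambda$ satisfying (10) lies, for large $n$, in
$$I_n=\{\lambda\le n^{-1/4}:\operatorname{rank}\hat B(\lambda)=r\}.$$
This set is compact, because the rank is lower semicontinuous and at least $r$ on $[0,n^{-1/4}]$. The form $Q$, and hence $F$, is continuous on $I_n$. So the minimum is attained.

**End of case (d).** If minimizers were regular along a subsequence, then $t^*/\kappa_n\to\infty$, and (12) would give $F(\lambda^*/2)<F(\lambda^*)$. So $t^*=O(n^{-1/2})$ and (13) holds. By (2), $\|E\|\lesssim t^*$, so $D\lesssim n(t^*)^2$. Since $D_0>0$, (13) gives $t^*\gtrsim n^{-1/2}$.

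Finally, $D(\lambda')\to D_0$ and $\widehat{\mathrm{df}}_{\lambda'}\le d$. By (10), (13) and $a_n=o(\sqrt n)$, we get $\limsup D(\lambda^*)\le D_0$. Now apply (7). ∎

### 3.4 Proofs of the Theorems

*Proof of Theorem 3.2.* (i) Lemma 3.3 gives rank consistency. For $\delta^*=\sqrt n\lambda^*$ it also gives
$$\delta^*\asymp n^{-\gamma}+\min\big\{a_nn^{\gamma-1/2},\ (a_nn^{1/2-\gamma})^{1/3}\big\}.$$
The right side is bounded exactly when $a_n=O(n^{|\gamma-1/2|})$. In that case (6) gives $\sqrt n$-consistency. Otherwise $\delta^*\to\infty$ along a deterministic subsequence. There $\lambda^*$ is regular and $D\gtrsim(\delta^*)^2$, so $\sqrt n\|\hat B-B^*\|\to\infty$.

(ii) Suppose $a_n\to\infty$ and $a_n=o(n^{1/2-\gamma})$. Then $\kappa_n\to0$. Along subsequences, either Lemma 3.3(d) applies, or $\lambda^*$ is regular with $t^*\to0$ and $\delta^*\to0$, and Lemma 3.1(a) applies. In both cases the scaled error tends to $\xi_0$.

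Conversely, suppose that a minimizer exists with probability tending to one and is efficient. Then $D(\lambda^*)\to D_0$ in probability, and $D_0/\sigma^2$ has the $\chi_q^2$ law. Since $\ell_n(D(\lambda^*))\le F(0)\le a_np_1p_2$ and this law has unbounded support, $a_n\to\infty$.

Assume that $a_n$ is not $o(n^{1/2-\gamma})$. Along a subsequence we can choose a smaller multiplier $a_n'<a_n$ as follows. If $\gamma<1/2$, take $a_n'=\eta n^{1/2-\gamma}$ with small $\eta>0$. If $\gamma\ge1/2$, take $a_n'=\min\{a_n/2,\log n\}$. Let $\lambda'$ minimize the criterion with multiplier $a_n'$.

Adding the two optimality inequalities gives $\widehat{\mathrm{df}}_{\lambda^*}\le\widehat{\mathrm{df}}_{\lambda'}$. Optimality of $\lambda'$ then gives $D(\lambda^*)\ge D(\lambda')$. By Lemmas 3.3 and 3.1(c),
$$D(\lambda')\to\begin{cases}D_0+\beta_0\theta_0^2\eta^2,&\gamma<1/2,\\ \infty,&\gamma=1/2,\\ D_0+\|\xi_\infty-\xi_0\|_\Sigma^2,&\gamma>1/2.\end{cases}$$
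Each limit exceeds $D_0$ with positive probability, a contradiction. ∎

*Proof of Theorem 3.1.* Attainment, rank consistency and (iv) follow from Lemma 3.3 with $\kappa_n=n^{2\gamma-1}\log n$. Part (i) follows from Theorem 3.2(ii). For $\gamma\ge1/2$ we have $t^*\to\infty$ and $\delta^*\sim\theta_\infty(n^{1/2-\gamma}\log n)^{1/3}$. Lemma 3.1(a) with $\tau=\infty$ gives (ii) and (iii). ∎

*Proof of Theorem 3.3.* Since $\gamma<1$, the sequence $\lambda'=n^{-(1+\gamma)/2}$ is regular with $t\to0$ and $\delta\to0$. So it gives rank $r$, and $D(\lambda')\to D_0$. As in Lemma 3.3, any $\lambda$ with no larger criterion value lies in $[0,n^{-1/4}]$ and gives rank at least $r$. The criterion is lower semicontinuous, so its minimum is attained.

A rank above $r$ adds at least $\log n$ to $n$ times the criterion, and it saves at most $\ell_n(D(\lambda'))=O(1)$. Hence the minimizer has rank $r$ and satisfies $D\le D(\lambda')$. Apply (7). ∎

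## 4 Risk Comparisons and Examples

In this section $\tilde B=Y$, as in [1, 10]. We measure a limit $\xi$ by its prediction risk $\mathbb E\|\xi\|_\Sigma^2$. This risk is $\sigma^2d$ for an efficient estimator and $\sigma^2(d+q)$ for unpenalized least squares.

Let $\Gamma$ be the Schur complement of $\Sigma_{\mathcal{AA}}$ in $\Sigma$. Let $\rho_1^2,\dots,\rho_q^2$ be the eigenvalues of $\Gamma_{\mathcal{NN}}^{-1}\Gamma_{\mathcal{NR}}\Gamma_{\mathcal{RR}}^{-1}\Gamma_{\mathcal{RN}}$. For a centered random predictor $X$, they are the squared partial canonical correlations between $X_{\mathcal R}$ and $X_{\mathcal N}$ given $X_{\mathcal A}$.

**Proposition 4.1.** *(i) For every $\tau$, the difference $\xi_\tau-\xi_0$ is independent of $\xi_0$. Moreover,*
$$\mathbb E\|\xi_\infty\|_\Sigma^2=\sigma^2\Big(d+\sum_{j=1}^q\frac{\rho_j^2}{1-\rho_j^2}\Big).$$
*In particular, $\xi_\infty=\xi_0$ almost surely if and only if $\Gamma_{\mathcal{RN}}=0$.*

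*(ii) For every deterministic regular sequence with $\sqrt n\lambda\to0$, the true degrees of freedom satisfy $\mathrm{df}_\lambda\to d$.*

*Proof.* (i) The Gaussian projection $\xi_0$ is independent of $Z-\xi_0$, and hence of $Z_{\mathcal N}=(Z-\xi_0)_{\mathcal N}$. The difference $\xi_\tau-\xi_0=(K_\tau-K_0)\Sigma Z_{\mathcal N}$ is a function of $Z_{\mathcal N}$. So the excess risk of $\xi_\infty$ is $\mathbb E(D_\infty-D_0)$.

Here $D_\infty=\langle Z_{\mathcal N},\Gamma_{\mathcal{NN}}Z_{\mathcal N}\rangle$, and $Z_{\mathcal N}$ has covariance $\sigma^2(\Gamma_{\mathcal{NN}}-\Gamma_{\mathcal{NR}}\Gamma_{\mathcal{RR}}^{-1}\Gamma_{\mathcal{RN}})^{-1}$. Therefore $\mathbb ED_\infty=\sigma^2\sum_j(1-\rho_j^2)^{-1}$, while $\mathbb ED_0=\sigma^2q$.

(ii) We have $\sigma^2\mathrm{df}_\lambda=\mathbb E\langle\Sigma_nZ_n,\sqrt n(\hat B-B^*)\rangle$. If $\|Y-B^*\|$ is at most half the smallest diagonal entry of $S$, apply Proposition 2.1 with the rank $r$ truncation of $Y$. Otherwise apply it with $\bar B=\bar G=0$. In both cases $\sqrt n\|\hat B-B^*\|\le c(1+\|Z_n\|)$ with a nonrandom $c$, which gives uniform integrability.

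Along a subsequence with $t\to\tau$, Lemma 3.1(a) and part (i) now give
$$\sigma^2\mathrm{df}_\lambda\to\mathbb E\langle\Sigma Z,\xi_\tau\rangle=\mathbb E\langle\Sigma\xi_0,\xi_\tau\rangle=\sigma^2d .\qquad∎$$

**Remark 4.1.** For $\gamma>1/2$ and $n^{-\gamma}\ll\lambda\ll n^{-1/2}$, we thus have $\widehat{\mathrm{df}}_\lambda\to r^2$ in probability while $\mathrm{df}_\lambda\to d$. The missing $m$ degrees of freedom are spent in estimating the weights.

Also, [1, Theorem 15] states a Gaussian limit supported on $\mathcal A$. Every sequence in its range is regular, so by Lemma 3.1 the subsequential limits are among the $\xi_\tau$. By Proposition 4.1(i), none of these is supported on $\mathcal A$. That limit statement therefore needs correcting. The rank consistency in [1] is unaffected.

**Example 4.1 (orthonormal design, $\gamma=1/2$).** Let $\Sigma_n=I$, $p_1=p_2$ and $B^*=s\,uv^\top$ with unit vectors $u,v$. The estimator replaces each singular value $s_j$ of $Y$ by $(s_j-\lambda/s_j)_+$, a shrinker also studied in [5, 8]. When the solution has rank one, with singular value $\hat s$, Proposition 2.2(i) gives
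$$\widehat{\mathrm{df}}_\lambda=1+\sum_{j\ge2}\Big(\frac{\hat s}{\hat s+\lambda/s_j+s_j}+\frac{\hat s}{\hat s+\lambda/s_j-s_j}\Big).$$
Here $c_\infty=2s\|Z_{\mathcal N}\|_*$ and $\beta_\infty=s^{-2}$. Theorem 3.1(ii) becomes
$$\frac{\sqrt n}{(\log n)^{1/3}}\big(\hat B(\lambda^*)-B^*\big)\xrightarrow{d}-\big(\sigma^2\|Z_{\mathcal N}\|_*\big)^{1/3}uv^\top .$$
The limit does not depend on the signal strength $s$.

**Example 4.2 (worse than least squares, $\gamma>1/2$).** Let $p_1=p_2=2$ and $B^*=e_1e_1^\top$. Take $X=w_1w_2^\top$, where $w_1,w_2$ are independent centered Gaussian vectors with unit variances. Let the coordinates of $w_1$ have correlation $\rho$, and let those of $w_2$ be independent. Then $\rho_1^2=\rho^2$. The risks, in units of $\sigma^2$, are as follows.

| estimator | risk | at $\rho=0.9$ |
|---|---|---|
| BIC with $\gamma<1/2$, or Theorem 3.3 | $3$ | $3$ |
| unpenalized least squares | $4$ | $4$ |
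| BIC with $\gamma>1/2$ | $3+\rho^2/(1-\rho^2)$ | $7.26$ |

The last risk is unbounded as $|\rho|\to1$, although the selected rank is correct.

**Example 4.3 (no good tuning parameter, $\gamma=1$).** Again let $p_1=p_2=2$ and $B^*=e_1e_1^\top$. Let $X_{11},X_{12},X_{21},w$ be independent standard normal variables, and put $X_{22}=2(X_{12}+X_{21})+w$. Then
$$\xi_0-Z_{\mathcal T}=2Z_{22}(e_1e_2^\top+e_2e_1^\top),\qquad\Sigma(Z-\xi_0)=Z_{22}\,e_2e_2^\top .$$
Work on a fixed outcome as in Section 3.3. Diagonalize $Y$ in bases that converge to the standard ones, allowing its second diagonal entry to be negative. This entry is asymptotic to $Z_{22}/\sqrt n$.

Suppose that some sequence of rank one solutions has scaled error tending to $\xi_0$. Then $C_{11}\to1$ and $C_{12},C_{21}\to2\operatorname{sign}(Z_{22})$. So both singular vectors of $C$ can be taken to converge to $(1,2\operatorname{sign}(Z_{22}))/\sqrt5$. By (2), $\Lambda_{22}\ge\frac45-\frac15-o(1)$, and hence $E_{22}\ge0$ for large $n$.

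But $\sqrt nE_{22}\to Z_{22}$, which is negative with probability one half. So for this design no rule for choosing $\lambda$ is both rank consistent and efficient.

## 5 Conclusion

We determined where BIC places the tuning parameter of the adaptive nuclear norm and what estimator results. The rank is selected consistently for every $\gamma\in(0,1]$, but this does not ensure accuracy. The estimator is efficient for $\gamma<1/2$, loses a factor $(\log n)^{1/3}$ at $\gamma=1/2$, and inherits the initial singular subspaces for $\gamma>1/2$. For $\gamma\ge1/2$, no other multiplier of the degrees of freedom removes the inefficiency. One can instead take $\gamma<1/2$, or take any $\gamma<1$ and count parameters.

These results are pointwise in $B^*$ and concern fixed dimensions. We have not treated growing dimensions or a criterion that also differentiates the weights.
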